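# Optimal Satisficing Regret for Multi-User mmWave Beam and Rate Adaptation via Clipped Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider joint beam and rate adaptation from ACK/NACK feedback with $M$ users, $B$ base stations, $K$ beams per base station, $R$ rates, and a target on the average throughput. Özyıldırım et al. recently proved a horizon-free satisficing regret bound for this combinatorial semi-bandit. Their bound is exponential in $M$, and their standard regret bound for a non-realizable target is $O((\log T)^2)$. We propose SAT-KL, an index policy whose optimism is clipped at the target. If the target is realizable with an unknown margin $\Delta_\star$, its satisficing regret is $O(BKR/\Delta_\star)$. This bound has no logarithmic factor, does not depend on $M$, and needs neither independent outcomes nor a unique optimum. A lower bound shows that the rate is minimax optimal. If the target is not realizable, the same policy has standard regret $O(\log T)$ and $O(\sqrt{BKRT})$. We also determine the exact cost of a small margin. Among policies whose regret is bounded in terms of the margin alone, the optimal satisficing regret is $(c^\star+o(1))\log(1/\Delta_\star)$, where $c^\star$ is the Graves–Lai constant of the instance.

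## I. Introduction

A millimeter-wave (mmWave) link delivers data only when a narrow beam points in a useful direction and the rate suits the resulting signal strength. Channel estimation is expensive with large arrays, so it is attractive to learn beams and rates from ACK/NACK bits. An operator usually has a throughput requirement to meet, and gains little from exploring once it is met.

Özyıldırım, Yaycı, Akturk and Tekin [1] model this task as a satisficing combinatorial semi-bandit with several base stations (BSs) and user equipments (UEs). Their main theorem states that their policy, SAT-CTS, has bounded satisficing regret when the best assignment exceeds the target by a margin $\Delta_\star>0$. The theorem assumes independent outcomes and a unique optimum. Its constant contains $(1+c\varepsilon^{-4})^M$, where $\varepsilon$ is at most of the order of the smallest optimality gap divided by $M$. It also diverges when any assignment approaches the target from below.

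We determine how small the satisficing regret can be. The upper bounds are for a new policy, SAT-KL, and an extension of it.

- SAT-KL has satisficing regret $O(BKR/\Delta_\star)$, with a sharper gap-dependent form (Theorem 1). This rate is optimal (Theorem 3).
- For a non-realizable target, it replaces $(\log T)^2$ by $\log T$ and attains the minimax standard regret (Theorem 2).
- As the margin vanishes, the optimal satisficing regret follows the Graves–Lai law with $1/\Delta_\star$ in place of the horizon (Theorem 4). SAT-KL attains the exact constant when the RF-chain constraints are inactive. The extension attains it under all RF-chain constraints.

Section II reviews earlier work, and Section III fixes the model. Section IV presents the policy and the theorems. Section V proves Theorem 1, and Section VI concludes. The appendices contain the other proofs.

## II. Related Work

**Table I. Guarantees for the combinatorial problem** ($L=BKR$, rates normalized to at most one).

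| Policy | Satisficing regret, realizable target | Standard regret, non-realizable target |
|---|---|---|
| SAT-CTS [1] | Finite, exponential in $M$ | $O((\log T)^2)$ |
| SELECT [2] with a semi-bandit oracle | $(L/\Delta_\star)\,\mathrm{polylog}(L/\Delta_\star)$ | $\sqrt{LT}\,\mathrm{polylog}\,T$ |
| **SAT-KL** | $O(L/\Delta_\star)$, and $O(\log(1/\Delta_\star))$ on a fixed instance | $O(\sqrt{LT})$, and $O(\log T)$ on a fixed instance |

When one arm is played per slot, bounded regret is possible if the optimal mean or a separating threshold is known [3]–[5]. Michel et al. [6] treat an arbitrary target. Rouyer et al. [7] give nearly matching upper and lower bounds in the small-margin regime. For that single-arm setting, we do not claim the logarithmic order in $1/\Delta_\star$ as new. Our contribution there is the exact constant, attained together with a minimax bound free of logarithms.

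The SELECT template of Feng et al. [2] converts a regret minimizer into a satisficing policy. With the semi-bandit algorithm of [8], it gives the second row of Table I, which is the best earlier worst-case guarantee we know for this problem. Feng et al. also prove the single-arm analogue of Theorem 3. Later work considers knapsack constraints [9] and nonstationarity [10].

Several of our tools are borrowed. The index is of the MOSS and KL-UCB type [11]–[13]. Letting an aspiration level regulate optimism is also the idea of [5]. Summing the worst-case underestimation of the optimal base arms appears in [14], and discarding small per-arm errors is the reverse amortization of [15]. The lower bounds adapt the change-of-measure arguments of [4], [16]. The constant $c^\star$ comes from [17], [18], and tracking an estimated optimal allocation follows [19]. To our knowledge, the selection rule (2) and the resulting guarantees are new.

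## III. Problem Formulation

We use the bandit model of [1]. A base arm $i=(m,(b,k),r)$ serves UE $m$ through beam $k$ of BS $b$ at rate $r_i=r$. The rate set $\mathcal R$ has $R$ positive elements, with extremes $r_{\min}$ and $r_{\max}$. The set $\mathcal A$ of base arms has $ML$ elements, where $L=BKR$.

An assignment contains one base arm per UE and at most $N_{\mathrm{RF},b}$ base arms of BS $b$. Here $N_{\mathrm{RF},b}\ge1$ and $\sum_bN_{\mathrm{RF},b}\ge M$. Let $\mathcal S$ be the set of assignments.

The outcome vectors $(X_{i,t})_{i\in\mathcal A}$ are i.i.d. over slots, and $X_{i,t}$ is Bernoulli with unknown mean $\psi_i$. *Outcomes within a slot may be arbitrarily dependent.* In slot $t$ the learner selects $S_t\in\mathcal S$ and sees $X_{i,t}$ for $i\in S_t$. Put
$$\mu_i=r_i\psi_i,\qquad g(s)=g(s;\psi)=\frac1M\sum_{i\in s}\mu_i,\qquad g^\star=\max_{s\in\mathcal S}g(s).$$
The learner knows the target $\tau_r\ge0$. The satisficing and standard regrets are
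$$R^S(T)=\sum_{t\le T}[\tau_r-g(S_t)]_+,\qquad R^{\mathrm{std}}(T)=\sum_{t\le T}\bigl(g^\star-g(S_t)\bigr).$$

## IV. Optimal Beam and Rate Adaptation via SAT-KL

### A. Algorithm Description

Let $\mathrm{kl}$ be the Bernoulli relative entropy, let $\log_+x=\max\{0,\log x\}$, and set
$$\phi(x)=\log_+x+5\log(1+\log_+x),\qquad V=\frac1M\sum_{i\in\mathcal A}r_i^2\le r_{\max}^2BKR.$$
A *level* is a number $\epsilon=r_{\max}e^{-j}$ with $j\in\mathbb Z$. Let $\hat\psi_{i,n}$ be the mean of the first $n$ observations of arm $i$, and let $n_i(t)$ count its plays before slot $t$. Define $u_{i,0}(\epsilon)=r_i$ and, for $n\ge1$,
$$u_{i,n}(\epsilon)=r_i\max\Bigl\{q\in[\hat\psi_{i,n},1]:\ n\,\mathrm{kl}(\hat\psi_{i,n},q)\le\phi\Bigl(\frac{r_i}{\epsilon\sqrt n}\Bigr)\Bigr\}.\tag{1}$$
Smaller levels give larger indices. Write $U_t(s,\epsilon)=\frac1M\sum_{i\in s}u_{i,n_i(t)}(\epsilon)$.

Fix $v\in(0,V]$, with default value $v=V$, and let $\sigma_t=\sqrt{v/t}$. The *score* of a level is
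$$W_t(\epsilon)=\min\Bigl\{\max_{s\in\mathcal S}U_t(s,\epsilon)-\epsilon,\ \tau_r\Bigr\}-\frac{\sigma_t^2}{\epsilon}.\tag{2}$$

> **Algorithm 1: SAT-KL.** For $t=1,2,\dots$:
> 1. Choose a level $\epsilon_t$ that maximizes $W_t$.
> 2. Play an assignment $S_t$ that maximizes $U_t(\cdot,\epsilon_t)$.
> 3. Update the counts and means of the played arms.

The last term of (2) is a price for optimism that falls with time. The clip at $\tau_r$ removes any gain from further optimism once the target looks attainable. The policy needs neither the horizon nor the margin.

### B. Time Complexity Analysis

A level within a factor $\sqrt e$ of $\sigma_t$ has score at least $-3\sigma_t$. Every level has score at most $r_{\max}-\epsilon-\sigma_t^2/\epsilon$. Hence a maximizer exists and satisfies
$$\frac{\sigma_t^2}{r_{\max}+3\sigma_t}\le\epsilon_t\le r_{\max}+3\sigma_t.\tag{3}$$
For $v=V$, this range contains at most $1+2\log(3+\sqrt t)$ levels. Each requires one scalar root computation per arm and one call to the assignment oracle of [1], which costs $O(MBKR+M^2\sum_bN_{\mathrm{RF},b})$.

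### C. Main Regret Bounds and Their Discussion

#### 1) Notation

The letter $C$ denotes a universal constant that may change between occurrences. Fix an optimal assignment $s^\star$, and let $\Delta_\star=g^\star-\tau_r$ and $\Delta_s=g^\star-g(s)$. Set
$$\bar\tau=\min\{\tau_r,g^\star\},\qquad \delta(s)=[\bar\tau-g(s)]_+.$$
Thus $\sum_{t\le T}\delta(S_t)$ equals $R^S(T)$ if $\tau_r\le g^\star$, and equals $R^{\mathrm{std}}(T)$ if $\tau_r\ge g^\star$.

Call $s$ *bad* if $\delta(s)>0$. We assume a bad assignment exists, since otherwise this sum is zero. Let $\mathcal A_{\mathrm{bad}}$ be the set of arms that occur in bad assignments. For such an arm, let $\Delta_i^{\mathrm{bad}}$ be the least $\delta(s)$ over bad $s\ni i$, and let $\Delta_{\min}^{\mathrm{bad}}=\min_i\Delta_i^{\mathrm{bad}}$.

With $\ell(z)=1+\log z$, define
$$F(x)=\frac1M\sum_{i\in\mathcal A_{\mathrm{bad}}}\frac{r_i^2\,\ell(1+\Delta_i^{\mathrm{bad}}/x)}{x+\Delta_i^{\mathrm{bad}}},\qquad x>0.$$
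On $[1,\infty)$, the function $\ell(z)/z$ is decreasing and at most one. Therefore
$$F(x)\le V/x,\qquad F(x/z)\le zF(x)\quad(z\ge1).\tag{4}$$

#### 2) Assumptions

Theorems 1 and 2 use neither of the following assumptions.

**Assumption 1.** Outcomes are mutually independent across base arms.

**Assumption 2.** The optimal assignment is unique, and $\psi\in(0,1)^{\mathcal A}$.

#### 3) Satisficing regret bound under a realizable target

**Theorem 1.** *If $\Delta_\star>0$, SAT-KL satisfies*
$$\mathbb E[R^S(\infty)]\le C\Bigl(F(\Delta_\star)+\frac{v}{\Delta_\star+\Delta_{\min}^{\mathrm{bad}}}\Bigr).$$
*In particular,*
$$\mathbb E[R^S(\infty)]\le \frac{CV}{\Delta_\star}\le\frac{C\,r_{\max}^2BKR}{\Delta_\star}.$$

Unlike Theorem 1 of [1], this bound has no exponential term and no squared inverse gap. It stays bounded under ties and when assignments lie just below the target.

#### 4) Standard regret bound under a non-realizable target

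**Theorem 2.** *For every target and every $T\ge1$, SAT-KL satisfies*
$$\mathbb E\sum_{t\le T}\delta(S_t)\le C\Bigl(F(\sigma_T)+\frac{v}{\sigma_T+\Delta_{\min}^{\mathrm{bad}}}\Bigr).$$
*For $v=V$, this is at most $C\sqrt{VT}$. If $\tau_r\ge g^\star$, then $\mathbb E[R^{\mathrm{std}}(T)]=O(\log T)$.*

#### 5) Optimality

**Theorem 3.** *Let $BKR\ge2$, and let $N_{\mathrm{RF},b}\ge M/B$ for all $b$. For every policy, every $T$, and every $\Delta\in(0,r_{\min}/128]$, there is an instance satisfying Assumptions 1 and 2, with $\Delta_\star=\Delta$, on which*
$$\mathbb E[R^S(T)]\ge2^{-17}\min\Bigl\{T\Delta,\ \frac{r_{\min}^2BKR}{\Delta}\Bigr\}.$$

The RF condition holds whenever all BSs have equally many chains. Theorem 1 is then minimax optimal up to a constant that depends only on $r_{\max}/r_{\min}$.

Next we fix $\psi$ and let the target approach $g^\star$. Call a policy *margin-uniform* if, for each $\kappa>0$, its $\mathbb E[R^S(\infty)]$ is uniformly bounded over all instances and targets that satisfy Assumption 1 and $\Delta_\star\ge\kappa$. SAT-KL has this property. A lower bound for a fixed instance needs some such restriction, because a constant policy has zero regret on some instances.

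Call $\lambda\in[0,1]^{\mathcal A}$ a *rival* of $s$ if some assignment other than $s$ maximizes $g(\cdot;\lambda)$. Let $\mathrm{Alt}$ be the set of rivals of $s^\star$ in $(0,1)^{\mathcal A}$ that agree with $\psi$ on $s^\star$. For $\alpha\in\mathbb R_+^{\mathcal S}$, put
$$I(\alpha,p,\lambda)=\sum_s\alpha_s\sum_{i\in s}\mathrm{kl}(p_i,\lambda_i).$$
The Graves–Lai constant is
$$c^\star=\inf\Bigl\{\sum_s\alpha_s\Delta_s:\ I(\alpha,\psi,\lambda)\ge1\ \text{ for all }\lambda\in\mathrm{Alt}\Bigr\}.$$
It is finite under Assumption 2, since $\mathrm{Alt}$ is then bounded away from $\psi$.

**Theorem 4.** *Fix an instance satisfying Assumptions 1 and 2.*

*(a) Every margin-uniform policy satisfies*
$$\liminf_{\tau_r\uparrow g^\star}\frac{\mathbb E[R^S(\infty)]}{\log(1/\Delta_\star)}\ge c^\star.$$

*(b) If $N_{\mathrm{RF},b}\ge M$ for all $b$, SAT-KL satisfies*
$$\lim_{\tau_r\uparrow g^\star}\frac{\mathbb E[R^S(\infty)]}{\log(1/\Delta_\star)}=c^\star,\qquad \limsup_{T\to\infty}\frac{\mathbb E[R^{\mathrm{std}}(T)]}{\log T}\le c^\star\ \text{ for each }\tau_r\ge g^\star.\tag{5}$$

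*(c) For arbitrary RF-chain counts, the policy SAT-KL$^+$ of Appendix C satisfies (5). It also keeps the bounds $CV/\Delta_\star$ and $C\sqrt{VT}$ of Theorems 1 and 2 on every instance satisfying Assumption 1.*

## V. Realizable Satisficing Regret Analysis

The lemmas below hold for every target unless stated otherwise. If an arm is played finitely often, we extend its observations by independent Bernoulli draws. Plays are chosen before the current outcomes are drawn, so each arm's observation sequence is i.i.d. We assume nothing about the joint law of different arms' sequences.

### A. Technical Lemmas

The definition of $\phi$ gives
$$\phi(xy)\le\phi(x)+6\log_+y\quad(x,y>0),\qquad \phi(xy)\ge\phi(x)+\log y\quad(x,y\ge1).\tag{6}$$

We first recall the maximal Chernoff inequality.

**Lemma 1.** *For $a,c>0$,*
$$\mathbb P\bigl(\exists n\ge a:\ \hat\psi_{i,n}\le\psi_i,\ \mathrm{kl}(\hat\psi_{i,n},\psi_i)\ge c\bigr)\le e^{-ac}.$$

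*Proof.* The event is null unless $\psi_i\in(0,1)$ and some $p<\psi_i$ has $\mathrm{kl}(p,\psi_i)=c$. The likelihood ratio of $p$ to $\psi_i$ is a nonnegative mean-one martingale. It is at least $e^{nc}$ whenever $\hat\psi_{i,n}\le p$. Ville's inequality gives the claim. ∎

Define the worst-case underestimation at level $\epsilon$ by
$$\xi_i(\epsilon)=\sup_{n\ge0}[\mu_i-u_{i,n}(\epsilon)]_+,\qquad \bar\xi(\epsilon)=\frac1M\sum_{i\in s^\star}\xi_i(\epsilon).$$
Both are nondecreasing in $\epsilon$. The next lemma gives a tail bound that is the same at every scale.

**Lemma 2.** *For $z\ge1$, $\ \mathbb P(\xi_i(\epsilon)>z\epsilon)\le C/(z\,\ell(z)^4)$.*

*Proof.* We may assume $\psi_i\in(0,1)$. Put $y=z\epsilon/r_i$ and $\ell=\ell(z)$. On the event, some $n\ge1$ satisfies
$$\hat\psi_{i,n}<\psi_i-y,\qquad n\,\mathrm{kl}(\hat\psi_{i,n},\psi_i-y)>\phi\bigl(z/(y\sqrt n)\bigr).$$
For $p\le q\le\psi_i$ we have $\mathrm{kl}(p,\psi_i)\ge\mathrm{kl}(p,q)+\mathrm{kl}(q,\psi_i)$. With Pinsker's inequality, this yields
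$$\mathrm{kl}(\hat\psi_{i,n},\psi_i)>\frac1n\,\phi\Bigl(\frac z{y\sqrt n}\Bigr)+2y^2.$$
The right side is nonincreasing in $n$.

For $k\in\mathbb Z$, let $w_k=e^{k/(2\ell)}$. By Lemma 1, the block $w_{k-1}\le y\sqrt n\le w_k$ contributes probability at most $\exp(-e^{-1/\ell}h_k)$, where
$$h_k=\phi(z/w_k)+2w_k^2\ge\phi(z)+\frac{|k|}{2\ell}.$$
For $k\le0$, this inequality follows from the second part of (6). For $k>0$, it follows from the first part and $2w^2\ge7\log w$.

Finally, $e^{-1/\ell}\phi(z)\ge\phi(z)-\phi(z)/\ell\ge\phi(z)-6$ and $e^{-1/\ell}\ge1/e$. The total probability is therefore at most
$$e^{6-\phi(z)}\sum_{k\in\mathbb Z}e^{-|k|/(2e\ell)}\le\frac{e^6(1+4e\ell)}{z\ell^5}.\qquad∎$$

For $x>0$, let $\epsilon_\star(x)$ be the largest level with $\bar\xi(\epsilon)+\epsilon\le x$. Put $Q_x=x/\epsilon_\star(x)\ge1$, with $Q_x=\infty$ if there is no such level. The next lemma shows that $\epsilon_\star(x)$ is typically of order $x$.

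**Lemma 3.** *For $x>0$ and $z\ge1$,*
$$\mathbb P(Q_x\ge z)\le\frac C{z\,\ell(z)^3},\qquad\mathbb E[Q_x\,\ell(Q_x)]\le C.$$

*Proof.* It suffices to prove the tail bound for $z\ge9$. Take the level $\epsilon\in(x/z,ex/z]$. If $Q_x\ge z$, then $\bar\xi(\epsilon)>x-\epsilon\ge z\epsilon/4$. Markov's inequality, convexity of $[\cdot]_+$, and Lemma 2 bound the probability of this event by
$$\frac8z\,\mathbb E\Bigl[\frac{\bar\xi(\epsilon)}\epsilon-\frac z8\Bigr]_+\le\frac8{zM}\sum_{i\in s^\star}\mathbb E\Bigl[\frac{\xi_i(\epsilon)}\epsilon-\frac z8\Bigr]_+\le\frac8z\int_{z/8}^\infty\frac{C\,du}{u\,\ell(u)^4}\le\frac C{z\,\ell(z)^3}.$$
Splitting the range of $Q_x$ dyadically bounds the expectation by $C\sum_{k\ge0}(k+1)^{-2}$. ∎

The level $\epsilon_\star(x)$ serves as a benchmark in every slot.

**Lemma 4.** *For all $t$ and $x>0$,*
$$W_t(\epsilon_t)\ge\bar\tau-\bigl[x-[\Delta_\star]_+\bigr]_+-\frac{vQ_x}{tx}.$$
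*If $\Delta_\star>0$, then $\epsilon_t\ge\epsilon_\star(\Delta_\star)$ for all $t$.*

*Proof.* At $\epsilon=\epsilon_\star(x)$ we have $U_t(s^\star,\epsilon)-\epsilon\ge g^\star-x$. The score of this level is thus at least $\min\{g^\star-x,\tau_r\}-vQ_x/(tx)$, which is the stated bound. For $x=\Delta_\star$ the clip in (2) is attained, so every smaller level has a strictly smaller score. ∎

### B. Regret Decomposition

Define
$$y_t=\delta(S_t)+\epsilon_t+\sigma_t^2/\epsilon_t.$$
We split the slots in which $S_t$ is bad into two sets. The *overestimation* set $\mathcal O$ contains those with $U_t(S_t,\epsilon_t)-g(S_t)\ge y_t/2$. The *underestimation* set $\mathcal U$ contains the others. Let
$$Y(x)=\sum_{t\in\mathcal O}\delta(S_t)\,\mathbf 1\bigl\{\max\{\epsilon_t,\sigma_t\}\ge x\bigr\},\qquad Z(T)=\sum_{t\in\mathcal U,\ t\le T}\delta(S_t).$$
The function $Y$ is nonincreasing. If $\Delta_\star>0$, Lemma 4 gives
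$$R^S(\infty)\le Y(\epsilon_\star(\Delta_\star))+Z(\infty).\tag{7}$$

### C. Bounding the Overestimation Regret

We first treat a deterministic argument of $Y$.

**Lemma 5.** *For $x>0$ and $q\ge1$, $\ \|Y(x)\|_q\le Cq\,F(x)$.*

*Proof.* Consider a slot counted in $Y(x)$, and put $\theta_i=x+\Delta_i^{\mathrm{bad}}$. Then
$$y_t\epsilon_t\ge\epsilon_t^2+\sigma_t^2\ge x^2,\qquad y_t\ge\theta_i\quad(i\in S_t).\tag{8}$$
Let $d_i=u_{i,n_i(t)}(\epsilon_t)-\mu_i$. These errors average at least $y_t/2$ over $S_t$, and those below $y_t/4$ contribute at most $y_t/4$. Hence
$$\delta(S_t)\le y_t\le\frac4M\sum_{i\in S_t}d_i\,\mathbf 1\{d_i\ge y_t/4\}.\tag{9}$$

Fix $i$, and write $r=r_i$, $\theta=\theta_i$, $\Lambda=\ell(\theta/x)$ and $n=n_i(t)$. Each value of $n$ occurs in at most one slot in which $i$ is played. If $n=0$, the summand in (9) is at most $r\mathbf 1\{r\ge\theta/4\}\le4r^2/\theta$.

For $n\ge1$, set
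$$w=r/\sqrt n,\qquad D_n=r(\hat\psi_{i,n}-\psi_i),\qquad\beta=\sqrt{3\log_+(w/\epsilon_t)}.$$
Pinsker's inequality and (6) give $d_i\le D_n+\beta w$. The summand is therefore at most
$$2D_n\mathbf 1\{D_n\ge\theta/8\}+2\beta w\,\mathbf 1\{\beta w\ge y_t/8\}.$$

*Noise terms.* Hoeffding's inequality gives $\|D_n\|_{2q}\le Cr\sqrt{q/n}$ and $\mathbb P(D_n\ge\theta/8)\le e^{-n\theta^2/(32r^2)}$. By the Cauchy–Schwarz inequality,
$$\sum_{n\ge1}\bigl\|D_n\mathbf 1\{D_n\ge\theta/8\}\bigr\|_q\le Cr\sqrt q\sum_{n\ge1}\frac{e^{-n\theta^2/(64qr^2)}}{\sqrt n}\le\frac{Cqr^2}\theta.$$

*Bonus terms.* Suppose $\beta w\ge y_t/8$. Then (8) gives $w/\epsilon_t\le8\beta(w/x)^2$, so
$$\beta^2\le3\log_+(8\beta)+6\log_+(w/x)\le\tfrac12\beta^2+7+6\log_+(w/x).$$
It follows that
$$\beta^2\le16\bigl(\Lambda+\log_+(w/\theta)\bigr)\le16\Lambda\max\{1,w/\theta\}.$$
The terms $\beta w$ with $n\le r^2/\theta^2$ thus sum to at most
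$$4\sqrt\Lambda\,r^{3/2}\theta^{-1/2}\sum_{n\le r^2/\theta^2}n^{-3/4}\le16\sqrt\Lambda\,r^2/\theta.$$
For larger $n$, we have $\theta/8\le\beta w\le4r\sqrt{\Lambda/n}$. This forces $n\le1024\Lambda r^2/\theta^2$, so these terms sum to at most $256\Lambda r^2/\theta$.

Arm $i$ therefore contributes at most $Cq\Lambda r^2/(M\theta)$ in $L^q$ to the sum of (9) over slots. Minkowski's inequality completes the proof. ∎

The argument of $Y$ in (7) depends on the data. The next lemma shows that this costs only a constant factor.

**Lemma 6.** *For $x>0$, $\ \mathbb E[Y(\epsilon_\star(x))]\le CF(x)$.*

*Proof.* On $\{2^k\le Q_x<2^{k+1}\}$ we have $Y(\epsilon_\star(x))\le Y(2^{-k-1}x)$. Apply Hölder's inequality on this event with exponent $k+2$. Lemmas 3 and 5 and (4) give
$$\mathbb E[Y(\epsilon_\star(x))]\le\sum_{k\ge0}C(k+2)2^{k+1}F(x)\Bigl(\frac{C}{2^k(k+1)^3}\Bigr)^{1-\frac1{k+2}}\le CF(x)\sum_{k\ge0}\frac1{(k+1)^2}.$$
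The last step uses that $(2^k(k+1)^3)^{1/(k+2)}$ is bounded. ∎

### D. Bounding the Underestimation Regret

**Lemma 7.** *For $1\le T\le\infty$, with $\sigma_\infty=0$,*
$$\mathbb E[Z(T)]\le\frac{Cv}{\Delta_{\min}^{\mathrm{bad}}+\max\{\Delta_\star,\sigma_T\}}.$$

*Proof.* For $t\in\mathcal U$ we have $g(S_t)+\delta(S_t)=\bar\tau$, so
$$W_t(\epsilon_t)\le U_t(S_t,\epsilon_t)-\epsilon_t-\sigma_t^2/\epsilon_t<\bar\tau-y_t/2.$$
Lemma 4 then gives, for every $x>0$,
$$\frac{y_t}2<\bigl[x-[\Delta_\star]_+\bigr]_++\frac{vQ_x}{tx}.\tag{10}$$

Consider the slots of $\mathcal U$ with $y_t\in[a,2a)$. Taking $x=a/4$ shows that they satisfy $t<16vQ_{a/4}/a^2$. Since $\delta(S_t)\le y_t$, their total regret is at most $32vQ_{a/4}/a$. Sum over $a=2^k\theta$, $k\ge0$, and use Lemma 3. For every $\theta>0$, the slots of $\mathcal U$ with $y_t\ge\theta$ thus have expected regret at most $Cv/\theta$.

Every bad slot $t\le T$ has $y_t\ge\Delta_{\min}^{\mathrm{bad}}+\sigma_T$. Hence $\mathbb E[Z(T)]\le Cv/(\Delta_{\min}^{\mathrm{bad}}+\sigma_T)$.

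It remains to prove $\mathbb E[Z(\infty)]\le Cv/\Delta_\star$ when $\Delta_\star>0$. The slots with $y_t\ge\Delta_\star$ are already covered. Put $Q=Q_{\Delta_\star}$. The other slots satisfy $\Delta_\star/Q\le\epsilon_t\le y_t<\Delta_\star$, so they fall into at most $1+\log_2Q$ classes $y_t\in[a,2a)$. By (10) with $x=\Delta_\star$, each class has $t<2vQ/(a\Delta_\star)$ and costs at most $4vQ/\Delta_\star$. Lemma 3 bounds the expected total by $Cv/\Delta_\star$.

The smaller of the two bounds gives the claim. ∎

### E. Proof of Theorem 1

Take expectations in (7) and apply Lemmas 6 and 7. The second statement follows from (4) and $v\le V$. ∎

### F. Discussion on the Theoretical Analysis

Arms are combined only through convexity and Minkowski's inequality. This is why dependence is harmless and no factor of $M$ or $\log|\mathcal A|$ appears. The proof applies to any family of super arms of size $M$.

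The universal constants have not been optimized, and we report no simulations. The lower bounds concern the bandit model of Section III, so they do not exclude gains from known channel geometry.

## VI. Conclusion and Future Research

Clipping a penalized optimistic index at the target gives minimax-optimal satisficing regret for multi-user beam and rate adaptation. The same policy has logarithmic standard regret when the target is out of reach. For small margins, the exact cost of satisficing is $c^\star\log(1/\Delta_\star)$ to first order.

SAT-KL$^+$ enumerates assignments, and it serves only to show that $c^\star$ is attainable under active RF-chain constraints. We leave open whether a polynomial-time policy has all the guarantees of Theorem 4(c). The minimax rate for strongly unequal RF-chain counts is also left open.

## Appendix A. Standard Regret Analysis: Proof of Theorem 2

Every $t\le T$ has $\sigma_t\ge\sigma_T$. Hence $\sum_{t\le T}\delta(S_t)\le Y(\sigma_T)+Z(T)$, and Lemmas 5 and 7 give the main bound. For $v=V$, (4) bounds it by $CV/\sigma_T=C\sqrt{VT}$. For a fixed instance and target, $F(\sigma_T)=O(\log T)$. ∎

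## Appendix B. Lower Bounds

### A. Proof of Theorem 3

Let $M'=\lceil M/2\rceil$ and $\gamma=8M\Delta/M'\le16\Delta\le r_{\min}/8$. Draw one *planted* arm for each of the first $M'$ UEs, uniformly among the choices that respect the RF-chain constraints. Give planted arms the mean $\mu_i=r_{\min}/2+\gamma$, and give all other arms the mean $r_{\min}/2$. Outcomes are independent.

The planted arms extend to an assignment, so $g^\star=r_{\min}/2+8\Delta$. Set $\tau_r=r_{\min}/2+7\Delta$. An assignment containing a fraction $f$ of the planted arms has satisficing regret at least $(7-8f)\Delta$. Let
$$T'=\min\bigl\{T,\ \lfloor2^{-15}r_{\min}^2L/\Delta^2\rfloor\bigr\}\ge1.$$

Fix $m\le M'$ and condition on the other planted arms. There are fewer than $M/2$ of them, so they fill fewer than $B/2$ BSs. The planted arm of UE $m$ is therefore uniform on a set of $L'>L/2$ arms, and $L'\ge2$.

Let $\mathbb P_i$ be the law of the first $T'$ slots when this arm is $i$. Let $\mathbb P_0$ be the law when UE $m$ has no planted arm, and let $N_i$ count the plays of $i$. Using $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, we get
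$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le8\gamma^2\,\mathbb E_0[N_i]/r_{\min}^2.$$
Since $\sum_i N_i\le T'$, Pinsker's and Jensen's inequalities give
$$\frac1{L'}\sum_i\frac{\mathbb E_i[N_i]}{T'}\le\frac1{L'}+\sqrt{\frac{4\gamma^2T'}{r_{\min}^2L'}}\le\frac34.$$

The average of $f$ over slots and instances is thus at most $3/4$. Some instance therefore has
$$\mathbb E[R^S(T)]\ge T'\Delta\ge2^{-16}\min\{T\Delta,\ r_{\min}^2L/\Delta\}.$$
Finally, slightly lower the means of all arms outside one optimal assignment. This makes the optimum unique and preserves $g^\star$. The finite-horizon expected regret is continuous in $\psi$, so a small enough change loses at most a factor of two. ∎

The bound on $f$ holds for any target. For $T\ge L$, taking $\Delta=2^{-8}r_{\min}\sqrt{L/T}$ also shows that the order $\sqrt{LT}$ is necessary for non-realizable targets.

### B. Proof of Theorem 4(a)

Assume the lower limit is finite, and take margins $\Delta\downarrow0$ that attain it. Let $N_s$ count the plays of $s$ up to $T=\lceil\Delta^{-2}\rceil$. We have
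$$\mathbb E[R^S(\infty)]\ge\sum_{s\ne s^\star}(\Delta_s-\Delta)\,\mathbb E[N_s].\tag{11}$$
Along a subsequence, $\mathbb E[N_s]/\log(1/\Delta)$ therefore converges to a finite $\alpha_s$ for each $s\ne s^\star$. Set $\alpha_{s^\star}=0$. By Markov's inequality, the event $E=\{N_{s^\star}\ge T/2\}$ has $\mathbb P(E)\to1$.

Fix $\lambda\in\mathrm{Alt}$ with $\max_sg(s;\lambda)>g^\star$. Obtain $\lambda'$ from $\lambda$ by lowering coordinate $i$ by $2\Delta/r_i$ for each $i\in s^\star$. Under $\lambda'$, the assignment $s^\star$ has throughput $\tau_r-\Delta$, while the margin stays bounded away from zero. Margin-uniformity gives $(T\Delta/2)\,\mathbb P_{\lambda'}(E)=O(1)$, so $\mathbb P_{\lambda'}(E)=O(\Delta)$.

The chain rule and data processing now yield
$$\sum_s\mathbb E[N_s]\sum_{i\in s}\mathrm{kl}(\psi_i,\lambda_i')\ge\mathbb P(E)\log\frac1{\mathbb P_{\lambda'}(E)}-\log2\ge(1-o(1))\log\frac1\Delta.$$
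The arms of $s^\star$ contribute $O(T\Delta^2)=O(1)$ to the left side. Hence $I(\alpha,\psi,\lambda)\ge1$.

Every member of $\mathrm{Alt}$ is a limit of such vectors $\lambda$, obtained by raising one coordinate of a competing assignment outside $s^\star$. So $\alpha$ is feasible in the definition of $c^\star$, and (11) proves the claim. ∎

## Appendix C. Attaining the Exact Constant

We treat the two limits in (5) together. Put $H=1/\Delta_\star$ in the first and $H=T$ in the second. In both, $\Delta_{\min}^{\mathrm{bad}}$ is eventually bounded away from zero, so $\mathbb E[Z]=O(1)$. Lemmas 3 and 4 in the first case, and (3) in the second, show that all selected levels satisfy
$$r_{\max}/\epsilon_t\le HG,\qquad\text{where }G\ge1\text{ and }\mathbb E[G]=O(1).\tag{12}$$

### A. Proof of Theorem 4(b)

Here every UE plays its arm of largest index. For $i\notin s^\star$, let $\mu_i^\star$ be the mean of the optimal arm of the same UE, and put $\bar q_i=\min\{1,\mu_i^\star/r_i\}$. Choose $\psi_i<p_i<q_i<\bar q_i$, and let $x=\min_i(\mu_i^\star-r_iq_i)/M>0$.

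By Lemmas 6 and 7 and (4), the slots with $\epsilon_t>\epsilon_\star(x)$ have expected regret $O(1)$.

In any other slot, each optimal arm is underestimated by at most $Mx$. If $i\notin s^\star$ is played there, its index is thus at least $r_iq_i$. Its count $n$ must then satisfy
$$n=0,\qquad\text{or}\qquad\hat\psi_{i,n}>p_i,\qquad\text{or}\qquad n\,\mathrm{kl}(p_i,q_i)\le\phi(HG).$$
By Hoeffding's inequality, the first two cases occur $O(1)$ times in expectation. By (6), $\mathbb E[\phi(HG)]\le(1+o(1))\log H$.

Now use $\delta(s)\le\Delta_s=\frac1M\sum_{i\in s\setminus s^\star}(\mu_i^\star-\mu_i)$, and let $p_i\downarrow\psi_i$ and $q_i\uparrow\bar q_i$. The upper limit of the regret divided by $\log H$ is at most
$$c_0=\frac1M\sum_{i\notin s^\star:\ \bar q_i<1}\frac{\mu_i^\star-\mu_i}{\mathrm{kl}(\psi_i,\bar q_i)}.$$
Raising the single coordinate $\psi_i$ to $\bar q_i<1$ gives a member of $\mathrm{Alt}$. Every feasible $\alpha$ therefore has $\sum_{s\ni i}\alpha_s\ge1/\mathrm{kl}(\psi_i,\bar q_i)$, so $c_0\le c^\star$. Together with part (a), this proves (5) and shows that $c^\star=c_0$. ∎

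### B. The Policy SAT-KL$^+$

SAT-KL$^+$ uses $v=V$ and interleaves *main slots* with *screening stages*. The two use separate data, and $t$ counts only main slots. Stage $j$ outputs a nonempty set $\mathcal S_j\subseteq\mathcal S$. Stages with $j<|\mathcal S|$ use no slots, output $\mathcal S$, and count as already executed.

Let $\tilde\psi^j$ and $N_i^j$ be the screening means and counts after stage $j$, with unobserved means set to zero. Let $\tilde s^j$ be optimal under $\tilde\psi^j$. A stage $j\ge|\mathcal S|$ has three steps.

1. Choose $\alpha^j$ to minimize $\sum_s\alpha_s\,[g(\tilde s^{j-1};\tilde\psi^{j-1})-g(s;\tilde\psi^{j-1})]$ subject to
$$\alpha_s\ge j^{-1/2},\qquad\sum_s\alpha_s\le j,\qquad I(\alpha,p,\lambda)\ge1+j^{-1/2}.$$
The last constraint is imposed for all rivals $\lambda$ of $\tilde s^{j-1}$ and all $p\in[0,1]^{\mathcal A}$ with $\|p-\tilde\psi^{j-1}\|_\infty\le2j^{-1/5}$. The feasible set is compact. If it is empty, take $\alpha_s^j=j^{-1/2}$ for all $s$.

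2. Play each $s$ until its screening count is $\lceil\sum_{k=|\mathcal S|}^j\alpha_s^k\rceil$.

3. Let $\mathcal S_j$ consist of the assignments that are optimal under some $\lambda\in[0,1]^{\mathcal A}$ with
$$\sum_iN_i^j\,\mathrm{kl}(\tilde\psi_i^j,\lambda_i)\le\Gamma_j:=j+(|\mathcal A|+2)\log(2j^2+1).$$

The first $j$ stages use at most $2j^2$ slots.

A main slot follows Algorithm 1, except that level $r_{\max}e^{-j}$ maximizes over $\mathcal S_j$ once stage $j$ has been executed. If the stage of the winning level has not been executed, the policy runs the next stage and recomputes the winner. This loop ends because (3) still holds.

In the analysis we generate the screening process on its own outcome stream. Every $\mathcal S_j$ is then defined, and its law does not depend on $\tau_r$ or $T$.

### C. Proof of Theorem 4(c)

We first show that screening rarely removes $s^\star$.

**Lemma 8.** *Under Assumption 1, $\mathbb P(s^\star\notin\mathcal S_j)\le e^{-j}j^{-4}$ for $j\ge1$.*

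*Proof.* Suppose arm $i$ has $A_i$ successes in $N_i$ screening plays. The mixture likelihood ratio
$$\prod_i\frac{\int_0^1q^{A_i}(1-q)^{N_i-A_i}\,dq}{\psi_i^{A_i}(1-\psi_i)^{N_i-A_i}}$$
is a nonnegative supermartingale that starts at one. Each integral equals $1/\bigl((N_i+1)\binom{N_i}{A_i}\bigr)$, which is at least the maximum likelihood divided by $N_i+1$. After stage $j$, the ratio is therefore at least
$$(2j^2+1)^{-|\mathcal A|}\exp\Bigl(\sum_iN_i^j\,\mathrm{kl}(\tilde\psi_i^j,\psi_i)\Bigr).$$
If $s^\star\notin\mathcal S_j$, this exceeds $e^j(2j^2+1)^2$. Ville's inequality gives the claim. ∎

**Finite-time bounds.** Add to the definition of $\epsilon_\star(x)=r_{\max}e^{-j}$ the requirement $s^\star\in\mathcal S_j$. Lemma 3 remains true, as two cases show.

- If $x\le2r_{\max}$, the level used in its proof has $e^j\ge z/(2e)>1$. Lemma 8 then adds at most $C/(z\ell(z)^3)$ to the tail.
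- If $x>2r_{\max}$, the largest level not exceeding $x/2$ has $j\le0$ and qualifies. Hence $Q_x\le2e$.

Lemma 4 now holds for every computed winner. Lemmas 5–7 hold for the main slots with unchanged proofs, and so does (12).

Let $J$ be the last nontrivial stage started, with $J=0$ if there is none. Screening costs at most $2r_{\max}J^2$. Lemma 4, when $\Delta_\star>0$, and (3), up to time $T$, give respectively
$$J\le\log_+(r_{\max}Q_{\Delta_\star}/\Delta_\star),\qquad J\le\log(4T).$$
The expected screening cost is thus at most $Cr_{\max}^2/\Delta_\star$ in the first case and $Cr_{\max}\sqrt T$ in the second. Since $r_{\max}^2\le V$, both finite-time bounds follow.

For the asymptotic bounds, we need a near-optimal allocation that tolerates estimation error.

**Lemma 9.** *Under Assumption 2, for each $\kappa>0$ there are $\rho>0$ and $\alpha^\circ\in(0,\infty)^{\mathcal S}$ with $\sum_s\alpha_s^\circ\Delta_s\le c^\star+\kappa$ such that $I(\alpha^\circ,p,\lambda)\ge1+\rho$ for every rival $\lambda$ of $s^\star$ and every $p$ with $\|p-\psi\|_\infty\le\rho$.*

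*Proof.* Slightly enlarge a near-optimal feasible vector. This gives $\alpha$ with positive entries, cost at most $c^\star+\kappa$, and $I(\alpha,\psi,\lambda)>1$ on $\mathrm{Alt}$. Replace $\alpha_{s^\star}$ by $n$, which does not change the cost, and try $\rho=1/n$.

Suppose this fails for all $n$, with witnesses $p^n$ and $\lambda^n$. Then $p^n\to\psi$, and along a subsequence $\lambda^n$ converges to a rival $\lambda$ of $s^\star$. The weight $n$ and Pinsker's inequality force $\lambda=\psi$ on $s^\star$. Lower semicontinuity gives $I(\alpha,\psi,\lambda)\le1$. Every arm has positive weight, so finiteness forces $\lambda\in(0,1)^{\mathcal A}$. Thus $\lambda\in\mathrm{Alt}$, a contradiction. ∎

**Asymptotic bounds.** Let $j_0$ be the least positive integer such that $\|\tilde\psi^{j-1}-\psi\|_\infty\le j^{-1/5}$ for all $j\ge j_0$. After stage $j\ge4|\mathcal S|$, every arm has at least $\sqrt j$ screening samples. Lemma 1, its mirror image, and Pinsker's inequality bound the probability of a violation at a large $j$ by
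$$2|\mathcal A|\exp\bigl(-2j^{-2/5}\sqrt{j-1}\bigr).$$
Hence $j_0$ has finite moments of all orders.

Fix $\kappa\in(0,1)$. There is a deterministic $j_\kappa\ge|\mathcal S|$ such that the following hold for all $j\ge j_1:=\max\{j_0,j_\kappa\}$:

- the estimated optimum is $\tilde s^{j-1}=s^\star$;
- the estimated gaps are within a factor $1\pm\kappa$ of the true gaps;
- the vector $\alpha^\circ$ of Lemma 9 is feasible at stage $j$.

For these stages, $\sum_s\alpha_s^j\Delta_s\le c_\kappa:=\frac{1+\kappa}{1-\kappa}(c^\star+\kappa)$. The total screening regret is therefore at most $r_{\max}(j_1^2+|\mathcal S|)+c_\kappa J$. By (12), its expectation is at most $c_\kappa\log H+O(1)$.

It remains to bound the main slots. For $j\ge k\ge j_1$, we have $\|\tilde\psi^j-\tilde\psi^{k-1}\|_\infty\le2k^{-1/5}$. If $j\ge9j_1^2$, every rival $\lambda$ of $s^\star$ thus satisfies
$$\sum_iN_i^j\,\mathrm{kl}(\tilde\psi_i^j,\lambda_i)\ge\sum_{k=j_1}^jI(\alpha^k,\tilde\psi^j,\lambda)\ge\sum_{k=j_1}^j(1+k^{-1/2})\ge j+\sqrt j.$$
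Since $\Gamma_j=j+O(\log j)$, we get $\mathcal S_j=\{s^\star\}$ for all $j\ge j_2$, where $j_2$ is the maximum of $9j_1^2$ and a deterministic constant. All moments of $j_2$ are finite.

Every bad main slot therefore has $\epsilon_t>r_{\max}e^{-j_2}$. Moreover, $F(r_{\max}e^{-j})\le V(j+2)/\Delta_{\min}^{\mathrm{bad}}$ for $j\ge0$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\mathbb E[Y(r_{\max}e^{-j_2})]\le\frac{CV}{\Delta_{\min}^{\mathrm{bad}}}\sum_j(j+2)\sqrt{\mathbb P(j_2=j)}=O(1).$$
As $\mathbb E[Z]=O(1)$, the total expected regret is at most $c_\kappa\log H+O(1)$. Letting $\kappa\downarrow0$ proves the upper bounds in (5). The finite-time bound makes SAT-KL$^+$ margin-uniform, so part (a) supplies the matching lower bound. ∎
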